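\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\ep}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}\ }
\newcommand{\epf}{\hfill$\square$}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}

\title{A Square-Root Law for Positive Realizations and Hawkes Process Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hawkes impulse responses are commonly built from exponential, Erlang or other phase-type components, whose state matrix is Metzler. We prove that every such model is compressible. Whatever its poles and feedback structure, a continuous-time positive system with $P$ states is matched to relative $L^1$ error $\ep$ by a non-negative impulse response with the same branching ratio and $O(\sqrt P\log(\nu/\ep))$ sign-indefinite states. Here $\nu$ depends only on the shape of the impulse response. A lower bound shows that this order is sharp. The proof rests on a bound for all eigenvalues of the Gramian of an arbitrary Metzler system, which also holds for the least-squares Gram matrix of every event record. As a consequence, the minimax risk of identifying a $P$-state positive Hawkes model from a record of length $T\ge P^{3/2}$ is $\sqrt P/T$ up to logarithms, where parameter counting suggests $P/T$.
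\end{abstract}

\section{Introduction}\label{sec:intro}
Event records in finance \cite{BMM}, genomics \cite{RS} and many other fields are modeled by the Hawkes process \cite{H}. Its impulse response (HIR) must be non-negative. The usual way to ensure this is to combine exponential or Erlang densities with non-negative weights, often over many time scales \cite{Du}. In the language of systems theory, the HIR is given a \emph{positive realization} \cite{FR,BF}. In that of probability, it is a multiple of a phase-type density.

Rong and Nair \cite{RN} showed that the Gram matrix of the single-rate Erlang basis is exponentially ill-conditioned. They replaced this basis by the sign-indefinite Laguerre basis and imposed non-negativity on the HIR alone. Their comparison raises a basic question. Is the Erlang basis merely a poor choice, which other rates or feedback between the states could repair, or does positivity of the realization always have a price?

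Earlier work answers this for particular targets. A phase-type density of order $P$ has squared coefficient of variation at least $1/P$ \cite{AS}. Non-negative densities with sign-indefinite realizations reach about $1/P^2$, as observed numerically in \cite{HHT} and proved up to logarithms in \cite{BP}. This is a quadratic gap for one target, the pure delay. Classical lower bounds on the order of exact positive realizations \cite{DD,BF} concern special pole and zero locations.

General compression results come instead from the eigenvalue decay of Gramians. This is well understood for symmetric state matrices \cite{Pe}, and when the numerical range is well separated from the imaginary axis \cite{BT,BES}. Such bounds handle a single Erlang chain. However, the numerical range of a lightly damped $P$-cycle comes within an angle of order $1/P$ of that axis, and bounds based on it then give only a constant factor of decay over all $P$ indices.

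We show that the price is always at least quadratic, up to logarithms. There are three main results.
(i) For every Metzler state matrix with time-scale range $\kappa$, the $k$-th Gramian eigenvalue decays like $\exp(-ck^2/(P\log 6\kappa))$, up to a prefactor $e\kappa^2$. The same holds for the empirical Gram matrix of every event record.
(ii) Any HIR that can be approximated with $P$ positive states can be approximated comparably with $O(\sqrt P\log(\nu/\ep))$ sign-indefinite states, keeping non-negativity and the branching ratio. No condition is placed on the positive realization, and the order is sharp.
(iii) The family of all $P$-state positive models, with unknown poles and topology, has $\sqrt P$ statistical degrees of freedom up to logarithms.
To our knowledge, no compression bound sublinear in $P$ was known for general positive systems. The Gramian bound and result (ii) are deterministic, so they apply equally to compartmental systems and to absorption times of Markov chains.

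Section \ref{sec:pre} collects the preliminaries. Section \ref{sec:gram} bounds the Gram matrices, Section \ref{sec:red} gives the order reduction and its converse, and Section \ref{sec:stat} treats identification. Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
We write $\rho_k(X)$ and $\sigma_k(X)$ for the $k$-th largest eigenvalue and singular value. Vector inequalities are entrywise, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. Functions on $[0,\infty)$ are extended by zero. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Hawkes Processes}
Let $\phi\ge0$ have branching ratio $\Gamma=\|\phi\|_{L^1}<1$, and let $c_0>0$. The Hawkes process $N$ started from an empty history has intensity
\[
\lambda_\phi(t)=c_0+\int_0^{t-}\phi(t-u)\,dN_u .
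\]
We denote its law on $[0,T]$ by $\mathbb P_\phi$ and put $\Lambda=c_0/(1-\Gamma)$.

We use three standard facts. First, by the cluster representation \cite{HO}, $N_T$ is at most the total size of a Poisson$(c_0T)$ number of independent clusters. Each cluster has mean size $(1-\Gamma)^{-1}$ and second moment $(1-\Gamma)^{-3}$. Second, $N$ is contained in the stationary process, whose spectrum is at most $\Lambda/(1-\Gamma)^2$ \cite{H}. Thus, for $g\ge0$,
\begin{equation}\label{eq:mom}
\E\Big(\int_0^{t-}\!g(t-u)dN_u\Big)^2\le\Lambda^2\|g\|_{L^1}^2+\frac{\Lambda\|g\|_{L^2}^2}{(1-\Gamma)^2}.
\end{equation}
Third, two processes thinned from one Poisson measure agree until a point falls between their intensities. Hence, for every event $\Omega$,
\begin{equation}\label{eq:tv}
|\mathbb P_\phi(\Omega)-\mathbb P_\psi(\Omega)|\le\Lambda T\|\phi-\psi\|_{L^1}.
\end{equation}

\subsection{Positive Bases}
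A function has \emph{order} at most $P$ if it equals $\alpha^\top e^{At}B$ with $A\in\R^{P\times P}$ Hurwitz and $\alpha,B\in\R^P$. We call $q(t)=e^{At}B$ a \emph{positive basis} if, in addition, $B\ge0$ and $A$ is Metzler, that is, $A_{ij}\ge0$ for $i\ne j$. The set of functions $\alpha^\top q(t)$, over all positive bases of dimension at most $P$ and all $\alpha\ge0$, is denoted by $\cP_P$.

The \emph{time-scale range} of a Metzler and Hurwitz matrix is
\[
\kappa=\max_i|A_{ii}|\cdot\max\{\|A^{-1}\|_1,\|A^{-1}\|_\infty\},
\]
with the induced matrix norms. It equals $P$ for the Erlang basis, and the ratio of the extreme rates for a basis of exponentials.

For $a\ge0$, we call a real square matrix $L$ \emph{$a$-dominant} if $-L$ is Metzler and some $p>0$ satisfies both $Lp\ge ap$ and $L^\top p\ge ap$. The following diagonal balancing is standard.

\begin{lemma}\label{lem:bal}
(a) Let $A$ be Metzler, and let $v,w>0$ satisfy $Av\le-av$ and $A^\top w\le-aw$. Put $D=\diag(\sqrt{w_i/v_i})$. Then $L=-DAD^{-1}$ is $a$-dominant, with $p_i=\sqrt{v_iw_i}$.

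(b) If $L$ is $a$-dominant, then $\frac12(L+L^\top)\succeq aI$ and $\|L\|\le2\max_iL_{ii}$.
\end{lemma}

\section{Gram Matrices of Positive Bases}\label{sec:gram}
This section shows that a positive basis has only about $\sqrt P$ well-conditioned directions. We bound one scale-free quantity from below using positivity, and from above using a Lyapunov equation.

\subsection{The Dissipation Bounds}
Let $L$ be a real square matrix with $U=\frac12(L+L^\top)\succ0$. Its \emph{normalized dissipation} is
\[
d(L)=\tr\{U(L^\top L)^{-1/2}\}.
\]
For normal $L$, this is the sum of the damping ratios of the modes. The first lemma says that a positive system dissipates on every subspace.

\begin{lemma}\label{lem:low}
Let $L\in\R^{P\times P}$ be $a$-dominant with $a>0$, and let $V\in\R^{P\times k}$ have orthonormal columns. Then
\[
d(V^\top LV)\ge\frac{k^2}{2eP}.
\]
\end{lemma}

The proof uses several existing ideas. It estimates the phases of $L$ in the sense of \cite{WCKQ}, which were studied for graph Laplacians in \cite{QWMC}. Matrix phases also appear in the recent preprint \cite{BL}. We have not compared with its full text and claim no priority for the phase estimate itself. The tree expansion of $\det(L+tL^\top)$ is used in knot theory \cite{MS}, and the comparison with the polar factor is in the spirit of \cite{HS}.

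The second lemma says that a well-conditioned Gramian allows little dissipation. It needs neither positivity nor normality.

\begin{lemma}\label{lem:up}
Let $L\in\R^{k\times k}$ satisfy $\frac12(L+L^\top)\succeq aI\succ0$ and $\|L\|\le b$. Let $X\succ0$, and suppose $LX+XL^\top$ has at most $m$ positive eigenvalues. Then
\[
d(L)\le\frac{3m}{\pi}\Big(1+\log\frac{\rho_1(X)}{\rho_k(X)}\Big)\log\frac{3b}{a}.
\]
\end{lemma}

\subsection{The Eigenvalue Bounds}
For a basis $q$ and a finite event record on $[0,T]$, let $\chi(t)=\int_{(0,t]}q(t-u)dN_u$, and let $\hat\chi$ be its time average. The centered least-squares method of \cite{RN} inverts the empirical Gram matrix
\[
R_T=\frac1T\int_0^T(\chi(t)-\hat\chi)(\chi(t)-\hat\chi)^\top dt .
\]

\begin{theorem}\label{thm:gram}
Let $X\succeq0$ be a nonzero $P\times P$ matrix, and let $m\ge1$ and $1\le k\le P$.

(a) Let $L$ be $a$-dominant with $a>0$ and $\|L\|\le b$. If $LX+XL^\top$ has at most $m$ positive eigenvalues, then
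\[
\frac{\rho_k(X)}{\rho_1(X)}\le\exp\Big(1-\frac{k^2}{6mP\log(3b/a)}\Big).
\]

(b) Let $A$ be Metzler and Hurwitz. If $-(AX+XA^\top)$ has at most $m$ positive eigenvalues, then
\[
\frac{\rho_k(X)}{\rho_1(X)}\le\kappa^2\exp\Big(1-\frac{k^2}{6mP\log6\kappa}\Big).
\]

(c) For every positive basis and every finite event record, $-(AR_T+R_TA^\top)$ has at most two positive eigenvalues. Hence (b) applies to $R_T\ne0$ with $m=2$.
\end{theorem}

Thus, for $0<\delta\le1$, at most
\[
\sqrt{12P\log(6\kappa)\log(e\kappa^2/\delta)}
\]
eigenvalues of $R_T$ exceed $\delta\rho_1(R_T)$. If $\kappa$ is polynomial in $P$, the condition number grows at least like $e^{cP/\log P}$, with $c$ depending on the degree. For the Erlang basis and $k=P$, the explicit rate $4^{P-1}$ of \cite{RN} is better. Theorem \ref{thm:gram} shows that no other positive basis with polynomial $\kappa$, and no data set, removes the ill-conditioning. It also shows that the decay already begins near the index $\sqrt P$. Part (b) covers the controllability Gramian of any stable positive network with $m$ inputs.

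There is no analogue in discrete time, where the shift register is positive and has Gramian $I$.

\section{Positive and Stable Order Reduction}\label{sec:red}
We now pass from bases to impulse responses and remove the dependence on $\kappa$. The only assumption concerns the target.

\smallskip\noindent{\bf A1} {\it HIR regularity.} The function $\phi\ge0$ has mass $\Gamma\in(0,\infty)$, finite total variation $\TV(\phi)$ on $\R$, and a finite first moment.\smallskip

Its \emph{shape number} is
\[
\nu=\Gamma^{-2}\,\TV(\phi)\int_0^\infty t\phi(t)dt .
\]
This is invariant under scaling of time and amplitude, and equals $2$ for an exponential. Always $\nu\ge1$, because $\TV(\phi)\ge2\|\phi\|_{L^\infty}$ and $\int t\phi\,dt\ge\Gamma^2/(2\|\phi\|_{L^\infty})$.

\begin{theorem}\label{thm:red}
Let $\phi$ satisfy A1, and let $0<\ep\le\frac14$. Suppose $\|\phi-f\|_{L^1}\le\ep\Gamma$ for some $f\in\cP_P$. Then there is a function $\psi$ of order at most
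\[
C\sqrt P\,\log(\nu/\ep)
\]
such that $\psi\ge0$, $\|\psi\|_{L^1}=\Gamma$ and $\|\phi-\psi\|_{L^1}\le4\ep\Gamma$.
\end{theorem}

Taking $\phi=f$ compresses any positive system. For a general target, let $P_+(\phi,\ep)$ be the least $P$ for which such an $f$ exists. Let $P_\pm(\phi,\ep)$ be the least order of a non-negative function of mass $\Gamma$ within $\ep\Gamma$ of $\phi$ in $L^1$. Then \emph{every} $\phi$ satisfying A1 obeys
\begin{equation}\label{eq:square}
P_+(\phi,\ep)\ge c\,\frac{P_\pm(\phi,4\ep)^2}{\log^2(\nu/\ep)}.
\end{equation}

When $\Gamma<1$, the reduced HIR defines a Hawkes process with the same stability margin. By \eqref{eq:tv}, its law on $[0,T]$ is within $4\ep\Lambda T$ of $\mathbb P_\phi$. The basis of a minimal realization of $\psi$ can be orthonormalized. The argument of \cite[Theorem 1]{RN} then bounds the condition number of its asymptotic Gram matrix by $(1+\Gamma)^2/(1-\Gamma)^2$. The poles of $\psi$ depend on $f$ and may be complex, so this basis need not be a single-pole Laguerre basis.

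The construction is explicit and uses one Lyapunov equation and one symmetric eigendecomposition. The next result shows that both factors in the order are needed.

\begin{theorem}\label{thm:sharp}
Let $3\log(4P)\le\log(1/\ep)\le\sqrt P/10$. There is $\phi\in\cP_P$ with $\nu\le6$ such that every $\psi$, of any sign, with $\|\phi-\psi\|_{L^1}\le\ep\Gamma$ has order at least
\[
\tfrac1{60}\sqrt P\,\log(1/\ep).
\]
\end{theorem}

At the upper end of this range of $\log(1/\ep)$, the lower bound is already proportional to $P$.

\section{Minimax Identification}\label{sec:stat}
Fix $c_0>0$, $\Gamma_0\in(0,1)$ and $M_0\ge1$, all known. Let $\cK_P$ consist of those $\phi\in\cP_P$ with
\[
\|\phi\|_{L^1}\le\Gamma_0,\quad\TV(\phi)\le M_0,\quad\int_0^\infty t\phi(t)dt\le M_0 .
\]
The rates, the weights and the interconnection graph are all unknown. We measure the error on a fixed lag window, taken as the unit of time, and define
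\[
\mathcal R(P,T)=\inf_{\hat\phi}\sup_{\phi\in\cK_P}\E_\phi\int_0^1(\hat\phi(t)-\phi(t))^2dt .
\]
The infimum is over all estimators based on the record on $[0,T]$.

\begin{theorem}\label{thm:stat}
The following hold with constants depending only on $c_0,\Gamma_0,M_0$.

(a) For $0<\ep\le\frac12$, the class $\cK_P$ contains an $\ep$-net $\cN$ in $L^1$ with $\log|\cN|\le C\sqrt P\log^2(P/\ep)$.

(b) For $T\ge2$ and $1\le P\le T^{2/3}$,
\[
c\,\frac{\sqrt P}{T}\le\mathcal R(P,T)\le C\,\frac{\sqrt P\log^2T}{T}.
\]
\end{theorem}

Mixtures of $P$ exponentials alone have $2P$ identifiable parameters, yet the risk of the whole class scales with $\sqrt P$. The lower bound uses a single Erlang chain with a known rate. Allowing arbitrary poles and feedback therefore increases the minimax risk by at most a factor of order $\log^2T$.

\section{Conclusions and Future Work}\label{sec:con}
We proved that a continuous-time positive system with $P$ states behaves, up to logarithms, like a general system with at most $\sqrt P$ states. This governs its Gram matrices, its approximation power and the difficulty of identifying it. The inefficiency found in \cite{RN} for the Erlang basis is thus a property of positive realizations as such. Two questions remain open here. One is the exact logarithmic factor in Theorem \ref{thm:stat}. The other is whether its rate can be attained in polynomial time, since our estimator searches a net.

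\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\pf{Lemma \ref{lem:bal}}
(a) Since $D^{-1}p=v$ and $Dp=w$, we have $Lp=-DAv\ge ap$ and $L^\top p=-D^{-1}A^\top w\ge ap$.

(b) Put $U=\frac12(L+L^\top)$ and $D_p=\diag(p)$. The matrix $D_p^{-1}(U-aI)D_p$ has non-positive off-diagonal entries and non-negative row sums. Gershgorin's theorem gives $U\succeq aI$. The matrix with entries $|L_{ij}|$ and its transpose both map $p$ to a vector at most $2(\max_iL_{ii})p$. The Schur test gives the norm bound.
\epf

\pf{Lemma \ref{lem:low}}
Write $L=U+K$ with $U$ symmetric and $K$ skew-symmetric. Put $Z=D_pLD_p$ and, for $0\le\eta\le1$,
\[
Z_\eta=D_p(U+\eta K)D_p=\tfrac{1+\eta}2Z+\tfrac{1-\eta}2Z^\top .
\]
Call the row sums and the negated off-diagonal entries of a matrix its \emph{weights}. By the matrix-tree theorem \cite{Ch}, a $P\times P$ determinant is a homogeneous polynomial of degree $P$ in the weights, with non-negative coefficients. Its monomials are indexed by the spanning trees directed towards an added root.

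By dominance, $Z$ and $Z^\top$ have non-negative weights. Each weight of $Z_\eta$ thus lies between $0$ and $1+\eta$ times the corresponding weight of $Z_0$. Hence
\[
\det(U+\eta K)\le(1+\eta)^P\det U .
\]
The matrix $M=U^{-1/2}KU^{-1/2}$ is skew-symmetric, so for each $j$,
\[
(1+\eta^2\sigma_j(M)^2)^{j/2}\le\det(I+\eta M)\le e^{\eta P}.
\]
Taking $\eta=j/P$ gives $\eta^2(1+\sigma_j(M)^2)\le e^2$, that is,
\begin{equation}\label{eq:phase}
\sigma_j(I+M)\le eP/j .
\end{equation}

Let $L_V=V^\top LV$ and $U_V=V^\top UV$. The matrix $Y=U^{1/2}VU_V^{-1/2}$ has orthonormal columns, and
\[
G:=U_V^{-1/2}L_VU_V^{-1/2}=Y^\top(I+M)Y .
\]
By \eqref{eq:phase}, $\sigma_j(G)\le eP/j$. The nuclear norm of $G^{-1}$ is therefore at least $\sum_{j\le k}j/(eP)\ge k^2/(2eP)$.

Take the polar decomposition $L_V=OH$, with $O$ orthogonal and $H=(L_V^\top L_V)^{1/2}$. Then
\[
G^{-1}=(U_V^{1/2}H^{-1/2})(H^{-1/2}O^\top U_V^{1/2}).
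\]
The product of a skew-symmetric and a symmetric matrix has trace zero. So the squared Frobenius norms of the two factors are
\begin{align*}
\tr\{U_VH^{-1}\}&=\tr\{L_VH^{-1}\}=\tr O,\\
\tr\{U_VOH^{-1}O^\top\}&=\tr\{L_V^\top OH^{-1}O^\top\}=\tr O .
\end{align*}
Both equal $d(L_V)$. By the Cauchy--Schwarz inequality, the nuclear norm of $G^{-1}$ is at most $d(L_V)$.
\epf

\pf{Lemma \ref{lem:up}}
Put $U=\frac12(L+L^\top)$, $H=(L^\top L)^{1/2}$ and $\ell=\log(\rho_1(X)/\rho_k(X))$. For $s>0$, let $J=(sI+L)^{-1}$ and $W=(sI-L)J$. Direct multiplication gives
\begin{align}
I-W^\top W&=4sJ^\top UJ,\label{eq:c1}\\
X-WXW^\top&=2sJ(LX+XL^\top)J^\top.\label{eq:c2}
\end{align}
We claim that
\begin{equation}\label{eq:c3}
\tr\{I-W^\top W\}\le m(1+\ell).
\end{equation}
This is clear if $m\ge k$. Otherwise put $\tilde W=X^{-1/2}WX^{1/2}$. By \eqref{eq:c2}, $I-\tilde W\tilde W^\top$ has at most $m$ positive eigenvalues, so $\sigma_{k-m}(\tilde W)\ge1$. Products of leading singular values are submultiplicative \cite[Theorem 3.3.4]{HJ}. With $\rho_j=\rho_j(X)$, this gives
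\[
1\le\frac{\rho_1\cdots\rho_{k-m}}{\rho_{m+1}\cdots\rho_k}\prod_{j\le k-m}\sigma_j(W)^2 .
\]
The fraction equals $(\rho_1\cdots\rho_m)/(\rho_{k-m+1}\cdots\rho_k)\le e^{m\ell}$. Since $1-x\le-\log x$, we get $\sum_{j\le k-m}(1-\sigma_j(W)^2)\le m\ell$. Each of the other $m$ terms is at most $1$, which proves \eqref{eq:c3}.

Next, $(sI+L)^\top(sI+L)\preceq2(s^2I+H^2)$, so $JJ^\top\succeq\frac12(s^2I+H^2)^{-1}$. From \eqref{eq:c1} and \eqref{eq:c3},
\[
2\tr\{U(s^2I+H^2)^{-1}\}\le m(1+\ell)/s .
\]
Integrate over $s\in[a/\sqrt3,\sqrt3b]$. Every eigenvalue $\mu$ of $H$ lies in $[a,b]$, so the integral of $(s^2+\mu^2)^{-1}$ is at least $(\frac\pi3-\frac\pi6)/\mu$. Therefore $\frac\pi3d(L)\le m(1+\ell)\log(3b/a)$.
\epf

\pf{Theorem \ref{thm:gram}}
(a) We may assume $\rho_k(X)>0$. Let the columns of $V$ be $k$ leading orthonormal eigenvectors of $X$. Put $X_V=V^\top XV$ and $L_V=V^\top LV$. Since $XV=VX_V$,
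\[
L_VX_V+X_VL_V^\top=V^\top(LX+XL^\top)V,
\]
which has at most $m$ positive eigenvalues. By Lemma \ref{lem:bal}(b), Lemma \ref{lem:up} applies to $(L_V,X_V)$ with the same $a$ and $b$. Combine it with Lemma \ref{lem:low} and use $6e/\pi<6$.

(b) Let $\beta=\max_i|A_{ii}|$, $v=-A^{-1}\mathbf 1$ and $w=-A^{-\top}\mathbf 1$. As $-A^{-1}=\int_0^\infty e^{At}dt$ is entrywise non-negative, $0\le v_i\le\kappa/\beta$. Also
\[
|A_{ii}|v_i=1+\sum_{j\ne i}A_{ij}v_j\ge1,
\]
so $v_i\ge1/\beta$. The same bounds hold for $w$. Lemma \ref{lem:bal} applies with $a=\beta/\kappa$. It gives $\|L\|\le2\beta$, and we have $\kappa^{-1}I\preceq D^2\preceq\kappa I$. For $\tilde X=DXD$,
\[
L\tilde X+\tilde XL^\top=-D(AX+XA^\top)D .
\]
Apply (a), and use $\rho_k(X)\le\kappa\rho_k(\tilde X)$ and $\rho_1(\tilde X)\le\kappa\rho_1(X)$.

(c) We use the Lyapunov identity of \cite[Theorem 2]{RN}, which holds for any $(A,B)$. Indeed, $y=\chi-\hat\chi$ satisfies $dy=A(y+\hat\chi)dt+BdN_t$ and $\int_0^Ty\,dt=0$. Integrating $d(yy^\top)$ gives
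\begin{align*}
-T(AR_T+R_TA^\top)={}&Bz^\top+zB^\top+y(0)y(0)^\top\\
&-y(T)y(T)^\top,
\end{align*}
where $z=\int_{(0,T]}(y(t-)+B/2)dN_t$. The matrix $Bz^\top+zB^\top$ has at most one positive eigenvalue, so the right side has at most two.
\epf

\pf{Theorem \ref{thm:red}}
Scale time and amplitude so that $\Gamma=\int t\phi\,dt=1$. Then $\TV(\phi)=\nu$ and $0<\|f\|_{L^1}\le2$. Set
\[
a=\frac\ep9,\quad h=\frac\ep{3\nu},\quad\zeta=\frac{\ep ah^2}{54},\quad\eta=\frac{a\zeta^2}{16},\quad b=\frac4\eta .
\]
Since $\nu/\ep\ge4$, these numbers and their reciprocals are at most $(\nu/\ep)^C$.

{\it Step 1: balancing.}
Take a positive realization $(A,B,\alpha)$ of $f$. Delete every state that lies on no directed path from the support of $B$ to the support of $\alpha$. This leaves $f$ unchanged, and the remaining principal submatrix is Metzler and Hurwitz. Put $A_1=A-aI$ and $f_1(t)=e^{-at}f(t)$. The vectors $v=-A_1^{-1}B$ and $w=-A_1^{-\top}\alpha$ are now strictly positive, with $A_1v\le0$ and $A_1^\top w\le0$. Lemma \ref{lem:bal} gives a $0$-dominant $L=-DA_1D^{-1}$ and a vector $p$ such that
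\[
H(t):=p^\top e^{-Lt}p=w^\top e^{A_1t}v=\int_t^\infty\!(u-t)f_1(u)du .
\]
Thus $H''=f_1$, $|H'|\le2$ and $\|p\|^2=H(0)\le2/(ea)\le1/a$.

{\it Step 2: removing the fast rates.}
The matrix
\[
R=(I+\eta L)^{-1}=\int_0^\infty e^{-u}e^{-\eta uL}du
\]
is entrywise non-negative. Consider the Yosida approximation $L_\eta=(I-R)/\eta=RL=LR$. Its off-diagonal entries are non-positive, $L_\eta p=RLp\ge0$, and $L_\eta^\top p=R^\top L^\top p\ge0$. So $L_1=L_\eta+aI$ is $a$-dominant, and $\|L_1\|\le2(\eta^{-1}+a)\le b$.

Expanding in powers of $R$ gives $e^{-L_\eta t}=\E e^{-LS_t}$. Here $S_t$ is a sum of a Poisson$(t/\eta)$ number of independent exponential variables of mean $\eta$. It has mean $t$ and variance $2\eta t$. Hence $F(t)=p^\top e^{-L_1t}p=e^{-at}\E H(S_t)$ satisfies
\begin{equation}\label{eq:yos}
|F(t)-e^{-at}H(t)|\le2e^{-at}\sqrt{2\eta t}\le2\sqrt{\eta/a}=\zeta/2 .
\end{equation}

{\it Step 3: projection.}
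Let $x(t)=e^{-L_1t}p$ and $X=\int_0^\infty xx^\top dt$. Then $L_1X+XL_1^\top=pp^\top$ and $\rho_1(X)\le\|p\|^2/(2a)\le a^{-2}$. Let $V$ hold $k$ leading orthonormal eigenvectors of $X$, and form the usual Galerkin projection \cite{An}:
\[
L_V=V^\top L_1V,\quad p_V=V^\top p,\quad F_k(t)=p_V^\top e^{-L_Vt}p_V .
\]
If $k$ is at least the state dimension, take $V=I$, so that $F_k=F$. Otherwise put $\Pi=I-VV^\top$.

For a unit vector $y$ in the range of $\Pi$, the function $z=y^\top x$ has $\|z\|_{L^2}^2\le\rho_k(X)$ and $\|z'\|_{L^2}^2\le b^2\rho_1(X)$. Since $z(t)^2\le2\|z\|_{L^2}\|z'\|_{L^2}$,
\[
\sup_t\|\Pi x(t)\|\le\theta:=\frac{\sqrt{2b}}a\Big(\frac{\rho_k(X)}{\rho_1(X)}\Big)^{1/4}.
\]
The error $r(t)=V^\top x(t)-e^{-L_Vt}p_V$ solves
\[
r'=-L_Vr-V^\top L_1\Pi x,\qquad r(0)=0 .
\]
As $\|e^{-L_Vt}\|\le e^{-at}$, we have $\|r(t)\|\le b\theta/a$. Therefore
\[
|F-F_k|=|p^\top\Pi x+p_V^\top r|\le a^{-1/2}(1+b/a)\theta .
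\]
This is at most $\zeta/2$ once $\rho_k(X)/\rho_1(X)\le(\ep/\nu)^{C}$. Since $\log(3b/a)\le C\log(\nu/\ep)$, Theorem \ref{thm:gram}(a) with $m=1$ ensures this for some $k\le C\sqrt P\log(\nu/\ep)$. With \eqref{eq:yos},
\begin{equation}\label{eq:unif}
\sup_{t\ge0}|F_k(t)-e^{-at}H(t)|\le\zeta .
\end{equation}

{\it Step 4: restoring positivity.}
Define the weighted second difference
\[
(\Delta G)(t)=\frac{G(t)-2e^{ah}G(t+h)+e^{2ah}G(t+2h)}{h^2}.
\]
Let $\xi$ be a sum of two independent uniform variables on $[0,h]$. Since $H''=f_1$, the operator $\Delta$ maps $e^{-at}H(t)$ to $e^{-at}\E f_1(t+\xi)$. Its norm on bounded functions is at most $9/h^2$, because $e^{ah}\le2$. For $t\ge0$, put
\begin{align*}
\psi_0(t)&=e^{-at}\big((\Delta F_k)(t)+9\zeta/h^2\big),\\
(\mathcal Sg)(t)&=\E\big[e^{-3at-a\xi}g(t+\xi)\big].
\end{align*}
By \eqref{eq:unif},
\[
0\le\psi_0(t)-(\mathcal Sf)(t)\le18\zeta h^{-2}e^{-at}.
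\]
In particular, $\psi_0\ge\mathcal Sf\ge0$ and $\|\psi_0-\mathcal Sf\|_{L^1}\le\ep/3$.

The operator $\mathcal S$ is a contraction on $L^1[0,\infty)$, so $\|\mathcal Sf-\mathcal S\phi\|_{L^1}\le\ep$. Further, $\E\|\phi(\cdot+\xi)-\phi\|_{L^1}\le\nu h$ and $1-e^{-3at-a\xi}\le3a(t+\xi)$. These give $\|\mathcal S\phi-\phi\|_{L^1}\le\nu h+3a=2\ep/3$. Altogether, $\|\psi_0-\phi\|_{L^1}\le2\ep$. Hence $\psi=\psi_0/\|\psi_0\|_{L^1}$ has unit mass and lies within $4\ep$ of $\phi$. Finally,
\[
(\Delta F_k)(t)=h^{-2}p_V^\top(I-e^{ah}e^{-L_Vh})^2e^{-L_Vt}p_V,
\]
so $\psi$ has order at most $k+1$.

For later use, note that $|F_k|\le1/a$ and $\|\psi_0\|_{L^1}\ge\frac12$. Thus, for some $Q\le(\nu/\ep)^C$, the function $\psi$ and its poles $-z_j$ satisfy
\begin{equation}\label{eq:box}
\psi(t)\le Qe^{-t/Q},\quad\operatorname{Re}z_j\ge1/Q,\quad|z_j|\le Q .
\end{equation}
\epf

\pf{Theorem \ref{thm:sharp}}
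The Hankel operator $(\mathcal H_gx)(t)=\int_0^\infty g(t+u)x(u)du$ on $L^2[0,\infty)$ has norm at most $\|g\|_{L^1}$. Its rank is at most the order of $g$. Put $\ell=\log(1/\ep)$ and
\[
m=\lfloor\ell/4\rfloor,\quad n=\lfloor(P-1)/m\rfloor,\quad k=\lfloor\sqrt{mn}/9\rfloor .
\]
The hypothesis forces $\sqrt P\ge250$ and $\ell\ge25$. It follows that $m\ge\ell/5$, $n\ge1000m$, $k\ge\sqrt P/10$ and $8\pi^2k^2/n\le m$.

{\it One time scale.}
Let $g$ be the Erlang density with $n$ stages and unit mean. Its Fourier transform has modulus
\[
(1+\omega^2/n^2)^{-n/2}\ge e^{-\omega^2/(2n)}\ge e^{-m},\quad|\omega|\le4\pi k .
\]
Let $g^\circ$ be its restriction to $[\frac78,\frac98]$. Chernoff's bound gives $\|g-g^\circ\|_{L^1}\le\gamma:=2e^{-n/150}$.

Let $x$ be a step function with $k$ equal steps on $[\frac38,\frac58]$. Up to a phase, its Fourier transform is an $8\pi k$-periodic function times $\sin(\omega/8k)/(\omega/8k)$. By Parseval's identity, at least $(2/\pi)^2$ of its energy lies in $|\omega|\le4\pi k$. So $\int g(t+u)x(u)du$ has $L^2(\R)$ norm at least $\frac2\pi e^{-m}\|x\|_{L^2}$. With $g^\circ$ in place of $g$, this function is supported in $[\frac14,\frac34]$, and Young's inequality gives
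\begin{equation}\label{eq:one}
\|\mathcal H_{g^\circ}x\|_{L^2[1/4,3/4]}\ge\big(\tfrac2\pi e^{-m}-\gamma\big)\|x\|_{L^2}.
\end{equation}

{\it Many time scales.}
Let $f(t)=\sum_{i=0}^{m-1}5^{-i}g(5^{-i}t)$, and define $f^\circ$ from $g^\circ$ in the same way. Let $\mathcal X$ be the space of sums $x=\sum_{j=0}^{m-1}x_j$, where $x_j$ has $k$ equal steps on $5^j[\frac38,\frac58]$. Then $\dim\mathcal X=mk$.

For $j>i$, the $i$-th term of $f^\circ$ maps $x_j$ to zero on $[0,\infty)$. For $j<i$, the image is supported in $5^i[\frac34,\frac98]$, which misses all the disjoint intervals $5^l(\frac14,\frac34)$. Only the terms $i=j$ therefore contribute on these intervals. Inequality \eqref{eq:one} is invariant under dilation, and $\|f-f^\circ\|_{L^1}\le m\gamma$. For $x\in\mathcal X$, we obtain
\begin{align*}
\|\mathcal H_fx\|_{L^2}&\ge\big(\tfrac2\pi e^{-m}-(m+1)\gamma\big)\|x\|_{L^2}\\
&\ge\tfrac12e^{-m}\|x\|_{L^2},
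\end{align*}
where the last step uses $n\ge1000m$.

{\it The example.}
Take $\phi(t)=e^{-t}+f(t)/(5^mP)$. It has a positive realization with $1+mn\le P$ states. As $g\le n$ is unimodal, $\TV(\phi)\le3$. Also $1\le\Gamma\le2$ and $\int t\phi\,dt\le2$, so $\nu\le6$.

If $\psi$ has order at most $mk-2$, the Hankel operator of $\psi-e^{-t}$ annihilates some nonzero $x\in\mathcal X$. Then
\[
\|\phi-\psi\|_{L^1}\ge\frac1{2P(5e)^m}>2\ep\ge\ep\Gamma,
\]
because $\log(4P)+m\log(5e)\le(\frac13+0.66)\ell<\ell$. So any $\psi$ within $\ep\Gamma$ of $\phi$ has order at least $mk-1\ge\sqrt P\,\ell/60$. Multiplying $\phi$ by a constant gives any prescribed branching ratio.
\epf

\pf{Theorem \ref{thm:stat}}
Constants may now depend on $c_0,\Gamma_0,M_0$. Every member of $\cK_P$ is bounded by $M_0$.

{\it Part (a).}
Members with $\Gamma\le\ep$ are within $\ep$ of zero. Any other member has $\nu\le M_0^2/\ep^2$. Since $\nu\ge1$, its mean lag $\Gamma^{-1}\int t\phi\,dt$ lies in $[\ep/M_0,M_0/\ep]$. Apply Theorem \ref{thm:red} with $f=\phi$ and accuracy $\ep/4$. This gives $\psi$ within $\ep$ of $\phi$, of order at most $r=\lceil C\sqrt P\log(1/\ep)\rceil$. In the original units, $\psi$ satisfies \eqref{eq:box} with $Q=\ep^{-C}$.

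Put $\psi_1(t)=e^{t/(2Q)}\psi(t)$. Then $\|\psi_1\|_{L^2}\le Q^{3/2}$, and an $L^2$ error $\delta$ in $\psi_1$ causes an $L^1$ error at most $\sqrt Q\,\delta$ in $\psi$. Expand the Laplace transform of $\psi_1$ in the orthonormal Takenaka--Malmquist functions of its own poles $-z_j$ \cite{HVW}:
\[
\sum_{j=1}^r\gamma_j\frac{\sqrt{2\operatorname{Re}z_j}}{s+z_j}\prod_{i<j}\frac{s-\bar z_i}{s+z_i}.
\]
Here $|\gamma_j|\le Q^{3/2}$, $\operatorname{Re}z_j\ge1/(2Q)$ and $|z_j|\le Q$. Terms with $\gamma_j=0$ are added if the order is below $r$.

On the imaginary axis, each factor in the product has modulus one, and its derivatives in $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$ are bounded by $4Q$. The remaining fraction has unit $L^2$ norm, and its derivatives have norm at most $CQ$. Thus $\psi_1\in L^2$ is a $(2rQ)^C$-Lipschitz function of $4r$ real parameters, which range over a convex set.

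A grid in these parameters covers $\cK_P$ by at most $\exp(Cr\log(rQ/\ep))$ balls of $L^1$ radius $2\ep$. Choose a member of $\cK_P$ from each ball that contains one. This is a $4\ep$-net. Replacing $\ep$ by $\ep/4$ proves (a).

{\it Upper bound in (b).}
Let $\cN$ be the net for $\ep=T^{-2}$, so that $n_0:=\log|\cN|\le C\sqrt P\log^2T$. Let $\hat\phi$ maximize the likelihood over $\cN$. By \eqref{eq:tv} and boundedness of the loss, replacing the true HIR by a nearest $\psi_*\in\cN$ changes the risk by at most $C/T$. We therefore work under $\mathbb P_{\psi_*}$ and write $\lambda_*=\lambda_{\psi_*}$. All intensities are evaluated along the observed record.

We begin with the Hellinger argument for counting processes (cf.\ \cite{vdG}). For $\psi\in\cN$, let $Z_\psi$ be its likelihood ratio against $\psi_*$, and let
\[
D_\psi=\int_0^T\big(\sqrt{\lambda_\psi}-\sqrt{\lambda_*}\big)^2dt .
\]
Then $Z_\psi^{1/2}e^{D_\psi/2}$ is the likelihood ratio of the intensity $\sqrt{\lambda_\psi\lambda_*}$, so its expectation is at most $1$. Since $Z_{\hat\phi}\ge1$, summing over $\cN$ and applying Jensen's inequality gives $\E D_{\hat\phi}\le2n_0$.

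Consider the blocks $I_i=(2i-2,2i]$ for $1\le i\le n=\lfloor T/2\rfloor$. Let $Y_{\psi,i}$ be the minimum of $1$ and the contribution of $I_i$ to $D_\psi$. Let $\bar Y_{\psi,i}$ be its conditional expectation given the record up to time $2i-2$. As $e^{-y}\le1-y/2$ on $[0,1]$, successive conditioning gives
\[
\E\exp\sum_i(\bar Y_{\psi,i}/2-Y_{\psi,i})\le1 .
\]
Summing over $\cN$ and applying Jensen's inequality again,
\begin{equation}\label{eq:cond}
\E\sum_i\bar Y_{\psi,i}\Big|_{\psi=\hat\phi}\le2n_0+2\E D_{\hat\phi}\le6n_0 .
\end{equation}

On $I_i$, let $\mu_\psi$ and $\mu_*$ be the intensities computed from the events up to time $2i-2$ only. Any $\psi\in\cK_P$ has $\sum_i\sup_{t\in I_i}\psi(t-u)\le M_0+1$ for all $u$. Hence
\[
\sum_i\sup_{I_i}(\mu_\psi+\mu_*)\le2c_0n+2(M_0+1)N_T .
\]
Let $\Omega=\{N_T\le2c_0T/(1-\Gamma_0)\}$. The cluster representation and Chebyshev's inequality show that $\Omega$ fails with probability at most $C/T$. Call $I_i$ \emph{good} for $\psi$ if $\mu_\psi+\mu_*\le M$ on $I_i$. This is decided by the record before the block. For a large enough constant $M$, on $\Omega$ every $\psi\in\cN$ has at least $n/2$ good blocks.

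Translate a good block to $(0,2]$, and put $\delta=\mu_\psi-\mu_*$ and $g=\psi-\psi_*$. If the block has at most one event, both intensities are at most $M+M_0$ on it. In that case $Y_{\psi,i}\ge c\int_0^2(\lambda_\psi-\lambda_*)^2dt$. We use two outcomes.
\begin{itemize}
\item No event occurs. This has conditional probability at least $e^{-2M}$, and then $\lambda_\psi-\lambda_*=\delta$.
\item Exactly one event occurs, at $u\in(0,1]$. This has conditional density at least $c_0e^{-2M-1}$, and then $\lambda_\psi-\lambda_*=\delta+g(\cdot-u)$.
\end{itemize}
For each such $u$,
\[
\|\delta\|_{L^2[0,2]}^2+\|\delta+g(\cdot-u)\|_{L^2[0,2]}^2\ge\tfrac12\|g\|_{L^2[0,1]}^2 .
\]
Thus $\bar Y_{\psi,i}\ge c\|\psi-\psi_*\|_{L^2[0,1]}^2$ on every good block. By \eqref{eq:cond}, the expected loss on $\Omega$ is at most $Cn_0/T$. The complement of $\Omega$ contributes at most $C/T$.

{\it Lower bound in (b).}
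Put $s=\lceil\sqrt P\rceil$. Let $j_1<\dots<j_k$ be all the integers $\lceil P/2\rceil+6s(i-1)$, $i\ge1$, that do not exceed $P$. Then $\sqrt P/24\le k\le2\sqrt P$. Let $g_i$ be the Erlang density with $j_i$ stages and rate $4P$. It is unimodal, and $g_i\le4P/\sqrt{j_i}\le6\sqrt P$ by Stirling's formula. For $\theta\in\{0,1\}^k$, put
\[
\phi_\theta=w\sum_i\theta_ig_i,\qquad w=c_1T^{-1/2}P^{-1/4}.
\]
All these HIRs are realized by one Erlang chain with $P$ states. Their masses, first moments and total variations are at most $24wP\le24c_1$, since $P\le T^{2/3}$. So they belong to $\cK_P$ for small $c_1$.

The intervals
\[
J_i=\Big(\frac{j_i-3s}{4P},\frac{j_i+3s}{4P}\Big)\cap[0,\infty)
\]
are disjoint, lie in $[0,1]$, and have length at most $3/\sqrt P$. By Chebyshev's inequality, $g_i$ has mass at least $8/9$ on $J_i$. The other densities have total mass at most $\frac29\sum_{l\ge1}(2l-1)^{-2}=\pi^2/36$ there. Hence $|\int_{J_i}(\phi_\theta-\phi_{\theta'})dt|\ge w/2$ whenever $\theta_i\ne\theta_i'$. By the Cauchy--Schwarz inequality,
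\begin{equation}\label{eq:sep}
\|\phi_\theta-\phi_{\theta'}\|_{L^2[0,1]}^2\ge\frac{c_1^2}{12T}\sum_i|\theta_i-\theta_i'| .
\end{equation}

Let $\theta$ and $\theta'$ differ in one coordinate. We have $x\log(x/y)-x+y\le(x-y)^2/y$, and all intensities are at least $c_0$. By \eqref{eq:mom}, the Kullback--Leibler divergence between the two laws is at most
\[
c_0^{-1}\E_{\phi_\theta}\int_0^T(\lambda_{\phi_\theta}-\lambda_{\phi_{\theta'}})^2dt\le CTw^2\sqrt P=Cc_1^2 .
\]
Choose $c_1$ so that this is at most $1$. Assouad's lemma \cite[Theorem 2.12]{Ts} then shows that every estimator of $\theta$ has worst-case expected Hamming error at least $k/7$. Given $\hat\phi$, choose $\hat\theta$ so that $\phi_{\hat\theta}$ is nearest to it in $L^2[0,1]$. This at most doubles the $L^2[0,1]$ error. By \eqref{eq:sep}, $\mathcal R(P,T)\ge ck/T\ge c\sqrt P/T$.
\epf

\end{document}
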